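\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sqn}[1]{\|#1\|^2}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Decentralized Saddle-Point Problems\\ with Optimal Oracle Complexity at Every Node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic saddle-point problems with bilinear coupling whose composite terms are spread over $n$ nodes of a time-varying network. In the strongly-convex-strongly-concave case we determine, up to absolute constants, all achievable vectors of expected oracle counts of the nodes. The number of calls at a node is governed by its own smoothness constant divided by $n$, and the statistical work can be shared in any way that satisfies one inequality. The lower bound holds for all randomized methods, even with free communication. Our method attains it with a number of communication rounds that is independent of the norm of the coupling matrix and contains one logarithm of the accuracy. The method needs a variance bound only at the solution when the samples are smooth and convex. It also covers convex-concave problems with a full-rank coupling matrix.
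\end{abstract}

\section{Introduction}

We consider the saddle-point problem (SPP)
\begin{equation}\label{problem}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}}\ \frac1n\sum_{i=1}^n\big(f_i(x)+y^\top\mA x-g_i(y)\big),
\end{equation}
where node $i$ of a network knows $\mA$ and can draw stochastic gradients of the smooth convex functions $f_i$ and $g_i$. Let $L_x,L_y$ be the average smoothness constants, let $\mu_x,\mu_y$ be the strong convexity constants of the averaged functions, and let $L_{xy}\ge\|\mA\|$. On one machine with exact gradients, the optimal number of iterations is of order $\Theta\log\frac1\eps$, where
\[
\Theta=\max\Big\{\sqrt{L_x/\mu_x},\ \sqrt{L_y/\mu_y},\ L_{xy}/\sqrt{\mu_x\mu_y}\Big\};
\]
see \cite{ZHZ,KGR,THO,JST}. Kovalev and Borodich \cite{KB} separated the three terms between the three oracles. Stochastic gradients on one machine are treated in \cite{DGJL,LYGGJ,NG}.

The decentralized problem was studied by Metelev, Rogozin, Gasnikov and Kovalev \cite{MRGK}. For a network with parameter $\chi$, their main theorem gives $\cO(\Theta\chi\log^2\frac1\eps)$ communication rounds and
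\begin{equation}\label{old}
\cO\bigg(\Big[\Theta+\frac{\max\{\omega,\omega^{-1}\}\Theta^2}{nL_{xy}\eps}\Big(\Big(\frac1{L_x}+\frac{\omega}{L_{xy}}\Big)\sigma_{f,i}^2+\Big(\frac1{L_y}+\frac1{L_{xy}\omega}\Big)\sigma_{g,i}^2\Big)\Big]\log\frac1\eps\bigg)
\end{equation}
oracle calls at node $i$. Here $\omega=\sqrt{\mu_y/\mu_x}$, and $\sigma_{f,i}^2,\sigma_{g,i}^2$ are the variances. Three further pairs $(\Theta,\omega)$ are available when $\mA$ has full rank. We know of no better published bound in this setting. Its authors point out three limitations: the second logarithm, the need for a variance bound on the whole space, and the requirement $\mu_x,\mu_y>0$. In addition, every node calls its oracles at every iteration, however smooth its functions are.

Our contributions are the following.
\begin{enumerate}
\item (Every node is optimal) For the title case of \cite{MRGK}, put $\ell_j=L_{x,i}/(n\mu_x)$ and $s_j^2=\sigma_{f,i}^2/(n^2\mu_x)$ for the oracle $j$ of $f_i$, and likewise for $g_i$. Let $\Delta$ bound the initial error. Up to absolute constants, expected numbers of calls $(R_j)$ suffice for $\mu_x\E\sqn{x-x^*}+\mu_y\E\sqn{y-y^*}\le\eps$ if and only if
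\begin{equation}\label{region}
R_j\gtrsim 1+\frac{\ln(\Delta/\eps)}{\ln(1+\ell_j^{-1/2})}\quad\text{for all }j,
\qquad\qquad \sum_j\frac{s_j^2}{R_j}\lesssim\eps .
\end{equation}
The precise statements are Theorems~\ref{th:main} and~\ref{th:lower}.
\item (Communication) Every point of \eqref{region} is attained with $\cO(\chi\log(2n)\sqrt{L_x/\mu_x+L_y/\mu_y}\,\log\frac\Delta\eps)$ rounds. For $n\ge\chi^2$ this matches the lower bound of \cite{YK}. In the same run, each node makes only as many products with $\mA,\mA^\top$ as an optimal single-machine method.
\item (Overparametrization) The variance may grow away from the solution.
\item (Convex-concave problems) The constants $\mu_x,\mu_y$ may vanish if $\mA$ has the corresponding full rank.
\end{enumerate}
For example, let all smoothness constants and $L_{xy}$ equal $L$, let $\mu_x=\mu_y=\mu\le L/n$, and let all variances equal $\sigma^2$. To reach squared distance $\eps$, the costs change as follows:
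\begin{align*}
\text{calls per node:}&\quad \frac L\mu\log\frac1\eps+\frac{\sigma^2}{n\mu^2\eps}\log\frac1\eps
&&\longrightarrow\quad \sqrt{\frac{L}{n\mu}}\log\frac1\eps+\frac{\sigma^2}{n\mu^2\eps},\\
\text{rounds:}&\quad \chi\frac L\mu\log^2\frac1\eps
&&\longrightarrow\quad \chi\log(2n)\sqrt{\frac L\mu}\log\frac1\eps .
\end{align*}

The approach has several \emph{drawbacks}.
\begin{itemize}
\item (Expected work) Oracle counts are bounded in expectation. The factor $1/\sqrt n$ reduces the work of a node, but not the number of sequential steps.
\item (Tuning) The method uses the problem constants and $\Delta$. We have not optimized the absolute constants.
\item (Scope of optimality) Our lower bound concerns the strongly-convex-strongly-concave class. The cited lower bounds for communication and matrix products concern linear-span methods.
\end{itemize}

The closest results on oracle counts come from finite-sum optimization. Jin, Sidford and Tian \cite{JST} obtain $\widetilde\cO(n+\sum_i\sqrt{L_i/(n\mu)})$ exact gradient calls in total, together with a minimax extension; see also \cite{WZ}. They sample a constant number of summands per step, so they can need about $\sqrt n$ times more sequential steps than we do. Nguyen et al.\ \cite{NDPDG} separate the counts of exact partial gradients in non-distributed multiblock SPP. Hannah et al.\ \cite{HLOY} found the rate $\log(1/\eps)/\log(n\mu/L)$ for many equally smooth summands.

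For decentralized minimization on a fixed graph, Mudag \cite{YLZZ} depends on the global condition number, with its logarithm as an extra factor in communication. The method of \cite{LCL} uses node-dependent mini-batches for finite sums. Unequal sample sizes for noisy oracles are studied for non-convex problems in \cite{TR,CWL}, and acceleration under growing noise in \cite{WS21,IJLL}. To our knowledge, none of these works gives the region \eqref{region}, even for $\mA=0$.

\subsection{Basic definitions and assumptions}

Write $D_h(u,w)=h(u)-h(w)-\ip{\nabla h(w),u-w}$, $f=\frac1n\sum_if_i$ and $g=\frac1n\sum_ig_i$.

\begin{assumption}\label{as:f}
The functions $f_i,g_i$ are convex and have Lipschitz gradients with constants $L_{x,i},L_{y,i}>0$. The functions $f,g$ are strongly convex with constants $\mu_x,\mu_y\ge0$. We fix $L_x\ge\frac1n\sum_iL_{x,i}$ and $L_y\ge\frac1n\sum_iL_{y,i}$.
\end{assumption}

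\begin{assumption}\label{as:A}
We have $\|\mA\|\le L_{xy}$, $\mA\mA^\top\succeq\mu_{xy}^2I$ and $\mA^\top\mA\succeq\mu_{yx}^2I$, where $0\le\mu_{xy},\mu_{yx}\le\sqrt{L_xL_y}$. Moreover,
\[
\hat\mu_x:=\mu_x+\mu_{yx}^2/L_y>0,\qquad \hat\mu_y:=\mu_y+\mu_{xy}^2/L_x>0 .
\]
\end{assumption}

The upper bound on $\mu_{xy},\mu_{yx}$ can always be met by enlarging $L_x$ or $L_y$. The constants $\hat\mu_x,\hat\mu_y$ are those of \cite{KB}. When they are positive, \eqref{problem} has a unique saddle point $(x^*,y^*)$ \cite[Lemma~1]{KB}. Put
\[
\kappa_x=L_x/\hat\mu_x,\qquad \kappa_y=L_y/\hat\mu_y,\qquad \kappa=\kappa_x+\kappa_y,\qquad \kappa_{xy}=L_{xy}/\sqrt{\hat\mu_x\hat\mu_y}.
\]
Note that $\kappa_x,\kappa_y\ge\frac12$.

\begin{assumption}\label{as:noise}
Each oracle call uses fresh randomness and is unbiased, and
\begin{align*}
\E\sqn{\nabla f_i(x,\xi)-\nabla f_i(x)}&\le\sigma_{f,i}^2+\Lambda_{f,i}D_{f_i}(x,x^*),\\
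\E\sqn{\nabla g_i(y,\xi)-\nabla g_i(y)}&\le\sigma_{g,i}^2+\Lambda_{g,i}D_{g_i}(y,y^*).
\end{align*}
\end{assumption}

The model of \cite{MRGK} is the case $\Lambda_{f,i}=\Lambda_{g,i}=0$. Suppose instead that $f_i$ is the mean of convex $L'$-smooth samples $f_i(\cdot,\xi)$. Then $\E\sqn{\nabla f_i(x,\xi)-\nabla f_i(x^*,\xi)}\le2L'D_{f_i}(x,x^*)$. Hence the assumption holds with $\Lambda_{f,i}=4L'$ and with $\sigma_{f,i}^2$ equal to twice the variance at $x^*$.

\begin{definition}
The index $j$ runs over the $2n$ oracles, and $i(j)$ is the node that owns oracle $j$. For the oracle of $f_i$ let
\[
\ell_j=\frac{L_{x,i}}{n\hat\mu_x},\qquad \gamma_j=\frac{\Lambda_{f,i}}{n\hat\mu_x},\qquad s_j^2=\frac{\sigma_{f,i}^2}{n^2\hat\mu_x}.
\]
For the oracle of $g_i$ use $L_{y,i},\Lambda_{g,i},\sigma_{g,i},\hat\mu_y$ instead. Finally, let
\[
q_j=\sqrt{\ell_j}+\gamma_j,\qquad \nu_j=\frac1{\ln(1+1/q_j)}\in[q_j,\,q_j+1].
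\]
\end{definition}

All nodes start from $(x^0,y^0)$. We measure the initial error by
\begin{align*}
\Psi^0={}&\hat\mu_x\sqn{x^0-x^*}+\hat\mu_y\sqn{y^0-y^*}+D_f(x^0,x^*)+D_g(y^0,y^*)\\
&+\frac1{n^2}\sum_{i=1}^n\Big(\frac{\sqn{\nabla f_i(x^*)}}{L_x}+\frac{\sqn{\nabla g_i(y^*)}}{L_y}\Big).
\end{align*}

\subsection{Main idea: a common running sum with private query points}

In \cite{MRGK}, consensus keeps the query points of all nodes close together. Here the nodes agree on the running sum of an auxiliary sequence, and each oracle converts this sum into its own query points at its own pace. The conversion preserves a barycenter. At the end of a stage, all the private sequences therefore give information about nearly the same point. The conversion also produces Bregman divergences of each single function, and these pay for calling its oracle rarely.

The auxiliary sequence comes from a linear subroutine that handles $\mA$ without communication or oracle calls. Both its regret and the consensus error are bounded by the variation of the gradient estimates. The same divergences control that variation.

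Several ingredients are known. Acceleration by optimism and averaging comes from \cite{Cut,JRGS}. Momentum towards an averaged snapshot comes from \cite{AZ,LLZ}, and summand-dependent query points appear in \cite{LZ,SSNM}. The coupling subroutine adapts the extragradient corrections of \cite{SS,Tseng}. We use gradient tracking \cite{NOS} with repeated consensus, as in \cite{YLZZ,LL}. The lower bound uses Nesterov's chain \cite{Nes}, the flattened links and random frames of \cite{WS16}, and Assouad's method.

\section{Splitting framework}

\subsection{Preliminaries}

We work with the variable $z=(\sqrt{\hat\mu_x}\,x,\sqrt{\hat\mu_y}\,y)$. Let $h_j(z)$ be $f_i(x)/n$ or $g_i(y)/n$, according to the oracle $j$. The solution satisfies
\begin{equation}\label{opt}
\sum_j\nabla h_j(z^*)+\mB z^*=0,\qquad
\mB=\frac1{\sqrt{\hat\mu_x\hat\mu_y}}\begin{pmatrix}0&\mA^\top\\-\mA&0\end{pmatrix}.
\end{equation}
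The matrix $\mB$ is skew-symmetric and $\|\mB\|\le\kappa_{xy}$. Each $h_j$ is convex and $\ell_j$-smooth, and $\sum_j\ell_j\le\kappa$. Put
\[
D_j=D_{h_j},\qquad \varphi_j(z)=D_j(z,z^*),\qquad \varphi=\sum_j\varphi_j .
\]
After rescaling, oracle $j$ estimates $\nabla h_j(z)$ with variance at most $s_j^2+\gamma_j\varphi_j(z)$. Its answers lie in the block ($x$ or $y$) on which $h_j$ depends. We will use the standard inequalities
\begin{equation}\label{smooth}
\sqn{\nabla h_j(u)-\nabla h_j(w)}\le2\ell_jD_j(w,u),\quad
\sqn{\nabla\varphi_j(u)}\le2\ell_j\varphi_j(u),\quad
\varphi_j(u)\le2\varphi_j(w)+\ell_j\sqn{u-w}.
\end{equation}

Throughout, $M$ is a power of two, fixed in Appendix~\ref{app:dec} as a large absolute constant. The letter $C$ denotes absolute constants that do not depend on $M$. Let $T$ be the power of two in $[M^2\sqrt\kappa,\,2M^2\sqrt\kappa)$, and put
\[
\eta=1/T,\qquad K=MT,\qquad \alpha_k=1+k\eta .
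\]
One stage of the method consists of the steps $k=0,\dots,K$.

\subsection{Private query points}

Let $S^0,\dots,S^K$ be arbitrary vectors, and let $H_j\le T$ be a power of two. Define query points $u_j^k$ and snapshots $w_j^k$ by $u_j^0=w_j^0=w_j^1=S^0/2$ and, for $k\ge1$,
\begin{equation}\label{private}
u_j^k=\frac{\alpha_{k-1}u_j^{k-1}+w_j^k/H_j+S^k-S^{k-1}}{\alpha_k+1/H_j},\qquad
w_j^{k+1}=\begin{cases}\frac1{H_j}\sum_{l=k-H_j+1}^ku_j^l,&H_j\mid k,\\ w_j^k,&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}\label{l:private}
For every choice of $H_j$ we have $(M+1)u_j^K+w_j^{K+1}=S^K$. Moreover, for $1\le t\le K$,
\begin{align*}
\sum_{k=1}^t\ip{\nabla\varphi_j(u_j^k),S^k-S^{k-1}-\eta z^*}\ge{}&\alpha_t\varphi_j(u_j^t)+\mathbf 1_{t=K}\,\varphi_j(w_j^{K+1})-2\varphi_j(u_j^0)\\
&+\sum_{k=1}^t\Big(D_j(u_j^{k-1},u_j^k)+\frac1{H_j}D_j(w_j^k,u_j^k)\Big).
\end{align*}
\end{lemma}

\subsection{Coupling subroutine}

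The subroutine receives a point $z^0$ and then vectors $v^0,v^1,\dots$, one at a time. It must produce $z^k$ before it sees $v^k$.

\begin{lemma}\label{l:coupling}
There are explicit linear maps $\mathrm{Init}$, $\mathrm{Predict}_k$, $\mathrm{Update}_k$ of norm at most $C$, with a state $X$ of at most four vectors, that have the following property. Let
\[
X^0=\mathrm{Init}(z^0),\qquad z^k=\mathrm{Predict}_k(X^{k-1},\eta v^{k-1}),\qquad X^k=\mathrm{Update}_k(X^{k-1},\eta v^{k-1},\eta v^k),
\]
and let $\varrho=\eta\sum_{k=1}^K(v^k+\mB z^k)$. Then for all inputs, all $z$ and all $1\le t\le K$,
\[
\eta\sum_{k=1}^t\ip{v^k+\mB z,z^k-z}+\tfrac16\mathbf 1_{t=K}\sqn\varrho\le3\sqn{z^0-z}+\eta^2\sum_{k=1}^K\sqn{v^k-v^{k-1}} .
\]
Applying all the maps once takes $\cO(M(1+\kappa_{xy}))$ products with $\mB$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:split}, where the maps are written out.

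\section{Stochastic case}

\subsection{Subsampled stochastic oracle}\label{sec:oracle}

Fix $\Delta\ge\Psi^0$, an accuracy $0<\eps\le\Delta/2$, and any numbers $r_j\ge0$ with
\begin{equation}\label{alloc}
\sum_j s_j^2/r_j\le\eps\qquad(0/0:=0).
\end{equation}
The stages are numbered $m=0,\dots,N-1$, where $N=\lceil\log_2(2\Delta/\eps)\rceil$. Let $\eps_m=2^{-m}\Delta$. In stage $m$, oracle $j$ uses the parameters
\[
a_j=M^2\Big(\nu_j+\frac{r_j\eps}{\eps_m}\Big),\quad
p_j=\min\big\{1,2^{\lceil\log_2(a_j/T)\rceil}\big\},\quad
b_j=\Big\lceil\frac{a_j}{Tp_j}\Big\rceil,\quad
H_j=\min\Big\{T,\frac1{p_j}\Big\}.
\]
We call the oracle \emph{busy} in this stage if $Tp_j\ge1$, and \emph{idle} otherwise. Since $a_j$ is nondecreasing in $m$, an idle oracle was idle in all earlier stages. Each oracle keeps a reference gradient $c_j^k$.
\begin{itemize}
\item For a busy oracle, $c_j^k$ is the mean of $b_j$ answers at $w_j^k$. It is computed at the steps $k=0,H_j+1,2H_j+1,\dots$ and reused in between.
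\item For an idle oracle, $c_j^k$ is one answer at the point $u_j^0$ of the latest stage whose number is divisible by $\lceil1/(2\nu_j)\rceil$. It is computed at the start of that stage and reused afterwards.
\end{itemize}
At each step $k=0,\dots,K$ the oracle tosses an independent coin and sets
\begin{equation}\label{estimate}
v_j^k=\begin{cases}c_j^k+(\tilde v_j^k-c_j^k)/p_j&\text{with probability }p_j,\\ c_j^k&\text{otherwise.}\end{cases}
\end{equation}
Here $\tilde v_j^k$ is the mean of $b_j$ fresh answers at $u_j^k$, drawn only in the first case.

Condition on everything that precedes the coins of step $k$, including all $c_j^k$. Then the errors
\[
\zeta_j^k=v_j^k-\nabla h_j(u_j^k)
\]
are independent and have mean zero. In particular, reusing a noisy reference gradient causes no bias.

\subsection{Cost and variance}

For a given stage define $F_t=\sum_j\E\varphi_j(u_j^t)$ and
\begin{gather*}
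\cF=\max_{0\le t\le K}\alpha_tF_t,\qquad
\cN=\eta^2\sum_{k=0}^K\sum_j\E\sqn{\zeta_j^k},\\
\cD_t=\sum_{k=1}^t\sum_j\E\Big(D_j(u_j^{k-1},u_j^k)+\frac1{H_j}D_j(w_j^k,u_j^k)\Big),\qquad \cD=\cD_K .
\end{gather*}

\begin{lemma}\label{l:variance}
The expected number of calls to oracle $j$ over all stages is at most $CM^3(1+\nu_jN+r_j)$. If $F_0\le2\eps_{m'}$ in every stage $m'\le m$, then in stage $m$
\[
\cN\le\frac CM(\cD+\cF+\eps_m).
\]
\end{lemma}

The proof is given in Appendix~\ref{app:split}.

\section{Decentralized algorithm and results}

In Algorithm~\ref{alg}, the symbols $Z,S,X,G,Q,V$ denote collections with one entry per node. The maps of Lemma~\ref{l:coupling} are applied at each node separately. The variable $G$ tracks the sum of the gradient estimates, and $S$ is the running sum.

\begin{algorithm}[H]
\caption{Decentralized method with private query points}\label{alg}
\begin{algorithmic}
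\State \textbf{Input:} $Z_i=(\sqrt{\hat\mu_x}\,x^0,\sqrt{\hat\mu_y}\,y^0)$ and $Q_i=0$ at every node $i$
\For{$m=0,\dots,N-1$}
\State $S^0=2Z$, \quad $X^0=\mathrm{Init}(Z)$
\For{$k=0,\dots,K$}
\State if $k\ge1$: $S^k=\mathrm{Consensus}\big(S^{k-1}+\eta\,\mathrm{Predict}_k(X^{k-1},\eta G^{k-1})\big)$
\State each oracle $j$ forms $u_j^k$ from the sequence $S_{i(j)}$ by \eqref{private}, and $v_j^k$ by \eqref{estimate}
\State $V_i^k=n\sum_{j:\,i(j)=i}v_j^k$
\State $G^k=\mathrm{Consensus}(Q+V^k)$, then $Q\leftarrow G^k-V^k$
\State if $k\ge1$: $X^k=\mathrm{Consensus}\big(\mathrm{Update}_k(X^{k-1},\eta G^{k-1},\eta G^k)\big)$
\EndFor
\State $Z\leftarrow S^K/(M+2)$
\EndFor
\State \textbf{Output:} $(x_i,y_i)$ defined by $Z_i=(\sqrt{\hat\mu_x}\,x_i,\sqrt{\hat\mu_y}\,y_i)$
\end{algorithmic}
\end{algorithm}

\subsection{Consensus}

For a collection $X=(X_i)$ let $\bar X=\frac1n\sum_iX_i$ and $[X]^2=\sum_i\sqn{X_i-\bar X}$. We use the network model of \cite{MRGK}.

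\begin{assumption}\label{as:net}
Round $t$ replaces $X_i$ by $\sum_lW^t_{il}X_l$, where $W^t$ is doubly stochastic and is supported on the current communication graph. Any $\tau$ consecutive rounds multiply $[X]$ by at most $1-\lambda$, where $0<\lambda<1$. We put $\chi=\tau/\lambda$.
\end{assumption}

The procedure $\mathrm{Consensus}$ performs $\tau\lceil\lambda^{-1}\ln(Mn)\rceil$ rounds. It preserves averages and satisfies
\begin{equation}\label{mix}
[\mathrm{Consensus}(X)]\le[X]/(Mn).
\end{equation}
We use no other property of the network. For a fixed symmetric mixing matrix, Chebyshev acceleration \cite{Sca} therefore replaces $\chi$ by $\sqrt\chi$ below.

\subsection{Complexity results for Algorithm~\ref{alg}}

\begin{theorem}\label{th:main}
There is an absolute constant $M$ with the following property. Let Assumptions~\ref{as:f}--\ref{as:noise} and~\ref{as:net} hold. Let $\Delta\ge\Psi^0$ and $0<\eps\le\Delta/2$, and let $(r_j)$ satisfy \eqref{alloc}. Then the output of Algorithm~\ref{alg} satisfies
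\[
\E\max_i\big(\hat\mu_x\sqn{x_i-x^*}+\hat\mu_y\sqn{y_i-y^*}\big)\le\eps .
\]
The number of communication rounds, each carrying $\cO(1)$ vectors per edge, is
\[
N_{comm}=\cO\Big(\chi\log(2n)\sqrt{\kappa_x+\kappa_y}\,\log\frac\Delta\eps\Big).
\]
The number of products with $\mA$ and $\mA^\top$ at each node is
\[
N_{\mA}=\cO\Big((1+\kappa_{xy})\log\frac\Delta\eps\Big).
\]
The number $N_j$ of calls to oracle $j$ satisfies
\[
\E N_j=\cO\Big(1+\nu_j\log\frac\Delta\eps+r_j\Big).
\]
All hidden constants are absolute.
\end{theorem}

The proof is in Appendix~\ref{app:dec}. With the choice $r_j=2ns_j^2/\eps$, the expected number of stochastic gradients of $f_i$ is
\begin{equation}\label{simple}
\cO\bigg(\Big(1+\sqrt{\frac{L_{x,i}}{n\hat\mu_x}}+\frac{\Lambda_{f,i}}{n\hat\mu_x}\Big)\log\frac\Delta\eps+\frac{\sigma_{f,i}^2}{n\hat\mu_x\eps}\bigg),
\end{equation}
and similarly for $g_i$. The choice $r_j=s_j\sum_ls_l/\eps$ minimizes $\sum_jr_j$.

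\paragraph{Comparison with \cite{MRGK}.}
Each of the four pairs $(\Theta,\omega)$ in that paper corresponds to a choice of $m_x\in\{\mu_x,\mu_{yx}^2/L_y\}$ and $m_y\in\{\mu_y,\mu_{xy}^2/L_x\}$ for which\footnote{Set to zero whichever of $\mu_{xy},\mu_{yx}$ the pair does not use. If $\mu_{xy},\mu_{yx}\le\sqrt{L_xL_y}$ still fails, enlarge $L_y$ for the second pair, $L_x$ for the third, and both proportionally for the fourth, until it holds. This changes neither $\omega$ nor the order of $\Theta$. The variant with smallest positive eigenvalues in \cite{MRGK} adds no cases to its main theorem, because the gradient of a strongly convex function is onto.}
\[
\omega^2\asymp m_y/m_x,\qquad \Theta\gtrsim\sqrt{L_x/m_x}+\sqrt{L_y/m_y}+L_{xy}/\sqrt{m_xm_y}.
\]
Since $m_x\le\hat\mu_x$ and $m_y\le\hat\mu_y$, we get $\sqrt{\ell_j}\le\sqrt\kappa\lesssim\Theta$ and $\kappa_{xy}\lesssim\Theta$.

To reach unweighted squared distance $\eps$, we run our method with accuracy $\eps\min\{\hat\mu_x,\hat\mu_y\}$. The coefficient of $\sigma_{f,i}^2/(n\eps)$ in \eqref{simple} then becomes
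\[
\frac1{\hat\mu_x\min\{\hat\mu_x,\hat\mu_y\}}\le\frac{\max\{m_y/m_x,1\}}{m_xm_y}\lesssim\frac{\max\{\omega,\omega^{-1}\}\,\omega\,\Theta^2}{L_{xy}^2}.
\]
The case of $g_i$ is symmetric. So in all four cases our statistical term is smaller than that of \eqref{old} by at least the logarithm. In the communication bound, $\Theta$ becomes $\sqrt\kappa$, and one logarithm of the accuracy becomes $\log(2n)$.

\subsection{Lower bounds}

Fix all constants in Assumptions~\ref{as:f}--\ref{as:noise}, with $L_x,L_y$ equal to the averages and
\[
L_x\ge2\mu_x>0,\qquad L_y\ge2\mu_y>0,\qquad L_{xy}^2\ge\mu_x\mu_y,\qquad \mu_{xy}=\mu_{yx}=0 .
\]
Suppose that every $j$ has $\gamma_j=0$ or $\ell_j\ge1$. This always holds in the noise model of \cite{MRGK}. Let $\mathcal P$ be the class of all problems, in all dimensions, with these constants, with starting point $0$ and with $\Psi^0\le\Delta$.

\begin{theorem}\label{th:lower}
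Let $0<\eps\le10^{-4}\Delta$. Consider any randomized method that knows $\mA$ and may communicate and compute without restriction. Suppose that on every problem in $\mathcal P$ it makes at most $R_j<\infty$ calls to oracle $j$ in expectation, and that its output satisfies $\mu_x\E\sqn{\hat x-x^*}\le\eps$. Then, for an absolute constant $c_0>0$,
\[
R_j\ge c_0\Big(1+\nu_j\ln\frac\Delta\eps\Big)\quad\text{for all }j,\qquad\qquad\sum_j\frac{s_j^2}{R_j}\le64\eps .
\]
The same conclusion holds if the method instead guarantees $\mu_y\E\sqn{\hat y-y^*}\le\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Given any such method, we may take $r_j=64R_j$ in Theorem~\ref{th:main}. Algorithm~\ref{alg} then has $\E N_j=\cO(R_j)$ for all $2n$ oracles at once. Theorem~\ref{th:lower} needs accuracy in only one block, so this also holds for the unweighted criterion of \cite{MRGK}: use the block with the smaller strong convexity constant.

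Lower bounds for the other two resources are known for linear-span methods. Yarmoshik and Klimenko \cite[Theorem~1]{YK} construct minimization problems with condition number $\kappa$ on time-varying networks that require $\Omega(\chi\sqrt\kappa\log\frac n\chi\log\frac1\eps)$ rounds. Their local functions are convex, and the local smoothness constants average to at most the global one. These problems therefore belong to our class, and $N_{comm}$ is optimal in terms of $(\chi,n,\kappa,\eps)$ for $n\ge\chi^2$. On one machine, $\Omega(\kappa_{xy}\log\frac1\eps)$ matrix products are necessary once the condition numbers exceed absolute constants \cite[Theorem~2]{KB}.

\begin{thebibliography}{99}\small
\bibitem{AZ} Z.~Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. \emph{JMLR}, 2018.
\bibitem{CWL} H.~Chen, K.~Wei, L.~Luo. Decentralized non-convex stochastic optimization with heterogeneous variance. arXiv:2602.11789.
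\bibitem{Cut} A.~Cutkosky. Anytime online-to-batch, optimism and acceleration. \emph{ICML}, 2019.
\bibitem{DGJL} S.~S.~Du, G.~Gidel, M.~I.~Jordan, C.~J.~Li. Optimal extragradient-based bilinearly-coupled saddle-point optimization. arXiv:2206.08573.
\bibitem{HLOY} R.~Hannah, Y.~Liu, D.~O'Connor, W.~Yin. Breaking the span assumption yields fast finite-sum minimization. \emph{NeurIPS}, 2018.
\bibitem{IJLL} S.~Ilandarideva, A.~Juditsky, G.~Lan, T.~Li. Accelerated stochastic approximation with state-dependent noise. arXiv:2307.01497.
\bibitem{JST} Y.~Jin, A.~Sidford, K.~Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. arXiv:2202.04640.
\bibitem{JRGS} P.~Joulani, A.~Raj, A.~Gy\"orgy, C.~Szepesv\'ari. A simpler approach to accelerated optimization: iterative averaging meets optimism. \emph{ICML}, 2020.
\bibitem{KB} D.~Kovalev, E.~Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601.
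\bibitem{KGR} D.~Kovalev, A.~Gasnikov, P.~Richt\'arik. Accelerated primal-dual gradient method for smooth and convex-concave saddle-point problems with bilinear coupling. \emph{NeurIPS}, 2022.
\bibitem{LLZ} G.~Lan, Z.~Li, Y.~Zhou. A unified variance-reduced accelerated gradient method for convex optimization. \emph{NeurIPS}, 2019.
\bibitem{LZ} G.~Lan, Y.~Zhou. An optimal randomized incremental gradient method. \emph{Math.\ Program.}, 2018.
\bibitem{LYGGJ} C.~J.~Li, A.~Yuan, G.~Gidel, Q.~Gu, M.~I.~Jordan. Nesterov meets optimism: rate-optimal separable minimax optimization. arXiv:2210.17550.
\bibitem{LL} H.~Li, Z.~Lin. Accelerated gradient tracking over time-varying graphs for decentralized optimization. \emph{JMLR}, 2024.
\bibitem{LCL} Y.~Liu, L.~Chen, L.~Luo. Decentralized convex finite-sum optimization with better dependence on condition numbers. \emph{ICML}, 2024.
\bibitem{MRGK} D.~Metelev, A.~Rogozin, A.~Gasnikov, D.~Kovalev. Decentralized saddle-point problems with different constants of strong convexity and strong concavity. arXiv:2206.00090.
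\bibitem{NOS} A.~Nedi\'c, A.~Olshevsky, W.~Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM J.\ Optim.}, 2017.
\bibitem{Nes} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{NDPDG} N.~T.~Nguyen, I.~Dorofeev, I.~Podlipnova, Y.~Dorn, A.~Gasnikov. Complexity of multiblock convex-concave saddle-point problems with general smooth coupling. arXiv:2610.12656.
\bibitem{NG} N.~T.~Nguyen, A.~Gasnikov. Sliding methods for H\"older-smooth convex--concave minimax optimization with bilinear coupling. arXiv:2608.03846.
\bibitem{Sca} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T.~Lee, L.~Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{ICML}, 2017.
\bibitem{SS} M.~V.~Solodov, B.~F.~Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.}, 1999.
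\bibitem{THO} K.~K.~Thekumparampil, N.~He, S.~Oh. Lifted primal-dual method for bilinearly coupled smooth minimax optimization. \emph{AISTATS}, 2022.
\bibitem{Tseng} P.~Tseng. A modified forward-backward splitting method for maximal monotone mappings. \emph{SIAM J.\ Control Optim.}, 2000.
\bibitem{TR} A.~Tyurin, P.~Richt\'arik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. arXiv:2305.12387.
\bibitem{WZ} N.~Wang, S.~Zhang. A gradient complexity analysis for minimizing the sum of strongly convex functions with varying condition numbers. arXiv:2208.06524.
\bibitem{WS16} B.~Woodworth, N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{WS21} B.~Woodworth, N.~Srebro. An even more optimal stochastic optimization algorithm: minibatching and interpolation learning. \emph{NeurIPS}, 2021.
\bibitem{YK} D.~Yarmoshik, M.~Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675.
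\bibitem{YLZZ} H.~Ye, L.~Luo, Z.~Zhou, T.~Zhang. Multi-consensus decentralized accelerated gradient descent. arXiv:2005.00797.
\bibitem{ZHZ} J.~Zhang, M.~Hong, S.~Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. \emph{Math.\ Program.}, 2022.
\bibitem{SSNM} K.~Zhou, Q.~Ding, F.~Shang, J.~Cheng, D.~Li, Z.-Q.~Luo. Direct acceleration of SAGA using sampled negative momentum. \emph{AISTATS}, 2019.
\end{thebibliography}

\newpage
\appendix
{\large\textbf{Supplementary material}}

\section{Splitting and sampling}\label{app:split}

\subsection{Proof of Lemma~\ref{l:private}}

We drop the index $j$. By \eqref{private},
\[
S^k-S^{k-1}=\alpha_ku^k-\alpha_{k-1}u^{k-1}+(u^k-w^k)/H .
\]
Over a block of $H$ steps, the last terms add up to the new snapshot minus the old one. Since $H$ divides $K$ and $u^0+w^1=S^0$, summing over all $k$ gives $\alpha_Ku^K+w^{K+1}=S^K$. Here $\alpha_K=M+1$.

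The same identity can be written as
\[
S^k-S^{k-1}-\eta z^*=\eta(u^k-z^*)+\alpha_{k-1}(u^k-u^{k-1})+(u^k-w^k)/H .
\]
Take the inner product with $\nabla\varphi(u^k)$ and use $\ip{\nabla\varphi(u),u-w}=\varphi(u)-\varphi(w)+D(w,u)$ three times. Since $\varphi(z^*)=0$ and $\alpha_{k-1}\ge1$, the result is at least
\[
\alpha_k\varphi(u^k)-\alpha_{k-1}\varphi(u^{k-1})+\frac{\varphi(u^k)-\varphi(w^k)}H+D(u^{k-1},u^k)+\frac{D(w^k,u^k)}H .
\]
Sum over $k\le t$. By Jensen's inequality, the third terms of a complete block add up to at least $\varphi(w_{\rm new})-\varphi(w_{\rm old})$. Those of an incomplete block add up to at least $-\varphi(w_{\rm old})$. Their total is therefore at least $\mathbf 1_{t=K}\varphi(w^{K+1})-\varphi(u^0)$, which gives the claim. \qed

\subsection{Proof of Lemma~\ref{l:coupling}}

We use skew-symmetry, in the form $\ip{\mB z',z'-z}=\ip{\mB z,z'-z}$, and the identity
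\begin{equation}\label{three}
2\ip{a-b,c-z}=\sqn{a-z}-\sqn{b-z}-\sqn{a-c}+\sqn{b-c}.
\end{equation}

\paragraph{Case $\kappa_{xy}\ge T$.}
Let $\beta=\eta\kappa_{xy}\ge1$, let $l$ be the least odd integer with $l\ge4\beta$, and let $\mathcal T_l$ be the Chebyshev polynomial of degree $l$. Define a real even polynomial $P$ by
\[
P(\mathrm it)=\frac{\mathcal T_l(t/\beta)}{t}\cdot\frac{\mathrm i}{\mathcal T_l(\mathrm i/\beta)},\qquad \mathrm i^2=-1 .
\]
Then $P(-1)=1$. Hence $\mathbf R=(I+\eta\mB)^{-1}(I-P(\eta\mB))$ is a polynomial in $\mB$ of degree less than $l$.

For real $|t|\le\beta$ we have $|\mathcal T_l(t/\beta)|\le\min\{1,l|t|/\beta\}$. Also $|\mathcal T_l(\mathrm i/\beta)|=\sinh(l\operatorname{arsinh}(1/\beta))\ge\sinh(0.88\,l/\beta)$. Therefore
\[
\sqrt{1+t^2}\,|P(\mathrm it)|\le\frac{\sqrt{1+(l/\beta)^2}}{\sinh(0.88\,l/\beta)}\le\frac13 .
\]
The matrix $\eta\mB$ is normal, with spectrum in $\mathrm i[-\beta,\beta]$. It follows that $\mathbf R$, $\eta\mB\mathbf R$, $P(\eta\mB)$ and $\eta\mB P(\eta\mB)$ have norm at most $4/3$. It also follows that $\|P(\eta\mB)\delta\|\le\frac12\|\mathbf R\delta\|$ for every vector $\delta$.

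The state is one vector $\tilde z$, with $\tilde z^0=z^0$. The steps are
\[
\delta^k=\eta v^{k-1}+\eta\mB\tilde z^{k-1},\qquad z^k=\tilde z^{k-1}-\mathbf R\delta^k,\qquad \tilde z^k=\tilde z^{k-1}-\eta(v^k+\mB z^k).
\]
Substitution gives $\tilde z^k=z^k-P(\eta\mB)\delta^k-\eta(v^k-v^{k-1})$. So the maps have bounded norm, and
\[
\sqn{\tilde z^k-z^k}\le\tfrac12\sqn{\tilde z^{k-1}-z^k}+2\eta^2\sqn{v^k-v^{k-1}} .
\]
By \eqref{three},
\[
\eta\ip{v^k+\mB z,z^k-z}=\ip{\tilde z^{k-1}-\tilde z^k,z^k-z}\le\tfrac12\sqn{\tilde z^{k-1}-z}-\tfrac12\sqn{\tilde z^k-z}+\eta^2\sqn{v^k-v^{k-1}} .
\]
Sum over $k\le t$. Since $\varrho=z^0-\tilde z^K$, we have $\frac16\sqn\varrho\le\frac13\sqn{z^0-z}+\frac13\sqn{\tilde z^K-z}$, and the inequality follows. The number of products is $\cO(Kl)=\cO(M\kappa_{xy})$.

\paragraph{Case $\kappa_{xy}<T$.}
Let $H$ be the largest power of two with $\eta H\max\{1,\kappa_{xy}\}\le1$. Split the steps $1,\dots,K$ into blocks of length $H$. We keep an anchor $o$ that is constant within each block. Start with $o=\tilde z^0=z^0$, and define $z^k$ and $\tilde z^k$ by
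\[
z^k=\tilde z^{k-1}-\eta(v^{k-1}+\mB o)-(z^k-o)/H,\qquad \tilde z^k=z^k-\eta(v^k-v^{k-1}).
\]
Solving the first equation only requires division by $1+1/H$. At the end of a block in which the $z^k$ have mean $\hat z$, replace $o$ by
\[
o^+=\hat z-\eta H\mB(\hat z-o).
\]
The state consists of $\tilde z$, $o$, $\eta H\mB o$, and the sum of the $z^k$ in the current block divided by $H$. Since $\|\eta H\mB\|\le1$, the maps have bounded norm. Products are needed only at the start and at the ends of blocks, so there are $\cO(K/H)=\cO(M(1+\kappa_{xy}))$ of them.

We have $\tilde z^{k-1}-\tilde z^k=\eta(v^k+\mB o)+(z^k-o)/H$. Hence
\[
\eta\ip{v^k+\mB z,z^k-z}=\ip{\tilde z^{k-1}-\tilde z^k,z^k-z}+\tfrac1H\ip{\eta H\mB(z-o)+o-z^k,\ z^k-z}.
\]
By \eqref{three}, the first term is at most $\frac12\sqn{\tilde z^{k-1}-z}-\frac12\sqn{\tilde z^k-z}+\frac12\eta^2\sqn{v^k-v^{k-1}}$.

The second term is concave in $z^k$. Sum it over the first $H'\le H$ steps of a block, and define $\hat z$ and $o^+$ from these $H'$ steps. By Jensen's inequality and skew-symmetry, the sum is at most
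\[
\frac{H'}H\ip{o-o^+,\hat z-z}\le\frac{H'}{2H}\big(\sqn{o-z}-\sqn{o^+-z}\big).
\]
The last step uses \eqref{three} and $\|o^+-\hat z\|\le\|o-\hat z\|$. These bounds telescope over complete blocks. An incomplete last block contributes at most $\frac12\sqn{o-z}$, which the telescoping absorbs. This proves the claim for $t<K$.

For $t=K$ we keep the terms $-\frac12\sqn{\tilde z^K-z}-\frac12\sqn{o^{\rm last}-z}$, where $o^{\rm last}$ is the final anchor. The sum of $\eta(v^k+\mB z^k)$ over a block equals the decrease of $\tilde z$ plus $o-o^+$. Thus $\varrho=2z^0-\tilde z^K-o^{\rm last}$, and
\[
\tfrac16\sqn\varrho\le2\sqn{z^0-z}+\tfrac12\sqn{\tilde z^K-z}+\tfrac12\sqn{o^{\rm last}-z}.
\]
Adding this inequality finishes the proof. \qed

\subsection{Proof of Lemma~\ref{l:variance}}

The definitions, the bound $\nu_j\ge q_j$ and \eqref{alloc} give
\begin{equation}\label{params}
a_j\le Tp_jb_j\le3a_j,\qquad Tp_j\ge\min\{T,a_j\}\ge M^2\sqrt{\ell_j},\qquad \frac{q_j}{a_j}\le\frac1{M^2},\qquad \sum_j\frac{s_j^2}{a_j}\le\frac{\eps_m}{M^2}.
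\end{equation}

\paragraph{Cost.}
In one stage, \eqref{estimate} uses $(K+1)p_jb_j$ calls in expectation. The reference gradients of a busy oracle use $Kp_jb_j$ calls. Together this is at most $9Ma_j$. Since $\sum_{m<N}\eps/\eps_m\le4$, the total over all stages is at most $9M^3(\nu_jN+4r_j)$. The reference gradients of idle stages add at most $1+2\nu_jN$ calls.

\paragraph{Variance.}
From \eqref{estimate},
\begin{equation}\label{var}
\E\sqn{\zeta_j^k}\le\frac1{p_j}\Big(\E\sqn{\nabla h_j(u_j^k)-c_j^k}+\frac{s_j^2+\gamma_j\E\varphi_j(u_j^k)}{b_j}\Big).
\end{equation}

Let $j$ be busy, so that $p_j=1/H_j$. By \eqref{smooth},
\[
\E\sqn{\nabla h_j(u_j^k)-c_j^k}\le4\ell_j\E D_j(w_j^k,u_j^k)+\frac2{b_j}\big(s_j^2+\gamma_j\E\varphi_j(w_j^k)\big).
\]
Together with \eqref{params} and \eqref{var}, this yields
\[
\eta^2\E\sqn{\zeta_j^k}\le\frac4{M^4H_j}\E D_j(w_j^k,u_j^k)+\frac{3\eta s_j^2}{a_j}+\frac{2\eta}{M^2}\E\big(\varphi_j(u_j^k)+\varphi_j(w_j^k)\big).
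\]
The divergence vanishes for $k=0$. By Jensen's inequality, $\sum_{k=0}^K\varphi_j(w_j^k)\le(T+1)\varphi_j(u_j^0)+\sum_{k=1}^K\varphi_j(u_j^k)$. Since $\eta(K+1)\le M+1$, the busy oracles contribute at most $\frac CM(\cD+\cF+\eps_m)$ to $\cN$.

Let $j$ be idle. Then $a_j\le Tp_j<1$, so $b_j=1$, $\nu_j<1$ and $q_j<1$. In particular $\ell_j+\gamma_j\le q_j$. The reference gradient was drawn at the starting point $o_j$ of some stage $m-t_j$, with $0\le t_j\le1/(2\nu_j)$. For $\theta=1/\nu_j>1$ we have
\[
\frac{q_j}{\nu_j}=\frac{\theta}{e^\theta-1}\le2\theta e^{-\theta}\le3\cdot2^{-\theta}\le3\cdot4^{-t_j}.
\]
Write $\nabla h_j(u_j^k)-c_j^k=\nabla\varphi_j(u_j^k)-\nabla\varphi_j(o_j)+(\nabla h_j(o_j)-c_j^k)$. Then \eqref{smooth} and \eqref{var} give
\begin{align*}
\eta^2\E\sqn{\zeta_j^k}&\le\frac{C\eta}{a_j}\Big(s_j^2+q_j\E\varphi_j(u_j^k)+q_j\E\varphi_j(o_j)\Big)\\
&\le C\eta\Big(\frac{s_j^2}{a_j}+\frac{\E\varphi_j(u_j^k)+4^{-t_j}\E\varphi_j(o_j)}{M^2}\Big).
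\end{align*}
Group the idle oracles by the deterministic number $t_j$. The hypothesis on $F_0$ gives
\[
\sum_{j\text{ idle}}4^{-t_j}\E\varphi_j(o_j)\le\sum_{t=0}^m4^{-t}\cdot2\eps_{m-t}\le4\eps_m .
\]
So the idle oracles contribute at most $\frac CM(\cF+\eps_m)$ to $\cN$. \qed

\section{Decentralized setting}\label{app:dec}

We prove Theorem~\ref{th:main}. All second moments below are finite, because there are finitely many steps and the variances grow at most quadratically.

Let $V_i^*=n\sum_{j:\,i(j)=i}\nabla h_j(z^*)$. Let $\Phi_m$ be the value of
\[
\Phi=\sqn{\bar Z-z^*}+\varphi(\bar Z)+T^2[Z]^2+(\eta/n)^2[Q+V^*]^2
\]
at the start of stage $m$. The two oracles of a node act on orthogonal blocks, so initially the last term is at most $\eta^2\sum_j\sqn{\nabla h_j(z^*)}$. As $\eta^2\le1/\kappa$, we get $\Phi_0\le\Psi^0\le\eps_0$.

We assume that $\E\Phi_{m'}\le\eps_{m'}$ for all $m'\le m$, and prove that $\E\Phi_{m+1}\le\eps_m/2$. By \eqref{smooth},
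\[
\sum_j\varphi_j(Z_{i(j)})\le2\varphi(\bar Z)+\kappa[Z]^2\le2\Phi .
\]
So $F_0\le2\eps_{m'}$ in every stage $m'\le m$, and Lemma~\ref{l:variance} applies. From now on we work in stage $m$.

\paragraph{Average values.}
Consensus preserves averages. Hence $\bar Q=0$ at all times, and $\bar G^k=v^k:=\sum_jv_j^k$. By linearity, $\bar X^k$ is the state of the coupling subroutine with inputs $z^0:=\bar Z$ and $v^0,v^1,\dots$. Let $z^k$ and $\varrho$ denote its outputs and its residual. Then
\[
\bar S^0=2z^0,\qquad \bar S^k-\bar S^{k-1}=\eta z^k,
\]
and $z^k$ is determined before the coins of step $k$. By \eqref{opt},
\begin{equation}\label{unbiased}
v^k+\mB z^*=\sum_j\nabla\varphi_j(u_j^k)+\sum_j\zeta_j^k .
\end{equation}

\paragraph{Variation of the estimates.}
Let
\[
\Gamma_k^2=\sum_j\sqn{v_j^k-v_j^{k-1}},\qquad \cV=\eta^2\sum_{k=1}^K\E\big(\sqn{v^k-v^{k-1}}+\Gamma_k^2\big).
\]
We have $v_j^k-v_j^{k-1}=\delta_j+\zeta_j^k-\zeta_j^{k-1}$, where $\delta_j=\nabla h_j(u_j^k)-\nabla h_j(u_j^{k-1})$. By the Cauchy--Schwarz inequality and \eqref{smooth}, both $\sqn{\sum_j\delta_j}$ and $\sum_j\sqn{\delta_j}$ are at most
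\[
\kappa\sum_j\sqn{\delta_j}/\ell_j\le2\kappa\sum_jD_j(u_j^{k-1},u_j^k).
\]
Also $\E\sqn{\sum_j\zeta_j^k}=\sum_j\E\sqn{\zeta_j^k}$. Since $\kappa\eta^2\le M^{-4}$, we get $\cV\le12(M^{-4}\cD+\cN)$. Lemma~\ref{l:variance} now gives
\begin{equation}\label{small}
\cN+\cV\le\frac CM(\cD+\cF+\eps_m).
\end{equation}

\paragraph{Consensus error.}
Let $E_k=T[S^k]+[X^k]+\eta[G^k]$. For $k\ge1$ we have $G^k=\mathrm{Consensus}(G^{k-1}+V^k-V^{k-1})$ and $[V^k-V^{k-1}]\le n\Gamma_k$. All nodes apply the same linear maps, of norm at most $C$. So \eqref{mix} gives
\begin{align*}
Mn\,[G^k]&\le[G^{k-1}]+n\Gamma_k,\\
Mn\,[X^k]&\le C\big([X^{k-1}]+\eta[G^{k-1}]+\eta[G^k]\big),\\
Mn\,T[S^k]&\le T[S^{k-1}]+C\big([X^{k-1}]+\eta[G^{k-1}]\big).
\end{align*}
Thus $E_k\le\frac CM(E_{k-1}+\eta\Gamma_k)$. For large $M$ this implies $E_k^2\le\frac12E_{k-1}^2+\frac12\eta^2\Gamma_k^2$.

For every $k$, \eqref{smooth} gives
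\begin{equation}\label{Vstar}
(\eta/n)^2\,\E[V^k-V^*]^2\le\eta^2\sum_j\E\big(\sqn{\nabla\varphi_j(u_j^k)}+\sqn{\zeta_j^k}\big)\le2M^{-4}F_k+\cN .
\end{equation}
With the values of $Z$ and $Q$ at the start of the stage, we have $E_0\le CT[Z]+\frac\eta n\big([Q+V^*]+[V^0-V^*]\big)$. Hence $\E E_0^2\le C(\eps_m+\cN)$. Solving the recursion, we obtain
\begin{equation}\label{cons}
\sum_{k=0}^K\E E_k^2\le C(\eps_m+\cN)+\cV,\qquad \E E_K^2\le C2^{-K}(\eps_m+\cN)+\cV .
\end{equation}

\paragraph{Main inequality.}
Fix $1\le t\le K$, and let $e_j^k=S_{i(j)}^k-\bar S^k$. Apply Lemma~\ref{l:private} to each $j$ with the sequence $S_{i(j)}$, and sum over $j$. The left-hand sides add up to $I_1+I_2$, where
\[
I_1=\eta\sum_{k=1}^t\Big\langle\sum_j\nabla\varphi_j(u_j^k),z^k-z^*\Big\rangle,\qquad
I_2=\sum_j\sum_{k=1}^t\ip{\nabla\varphi_j(u_j^k),e_j^k-e_j^{k-1}} .
\]
With $\cW=\sum_j\E\varphi_j(w_j^{K+1})$, the lemma gives
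\[
\E I_1+\E I_2\ge\alpha_tF_t+\mathbf 1_{t=K}\cW-2F_0+\cD_t .
\]
Since $\E\ip{\zeta_j^k,z^k-z^*}=0$, equation \eqref{unbiased} and Lemma~\ref{l:coupling} with $z=z^*$ give
\[
\E I_1\le3\eps_m+\cV-\tfrac16\mathbf 1_{t=K}\E\sqn\varrho .
\]
Summation by parts turns the $j$th term of $I_2$ into
\[
\ip{\nabla\varphi_j(u_j^t),e_j^t}-\ip{\nabla\varphi_j(u_j^0),e_j^0}-\sum_{k=1}^t\ip{\nabla h_j(u_j^k)-\nabla h_j(u_j^{k-1}),e_j^{k-1}} .
\]
Apply $|\ip{a,e}|\le\sqn a/(4\ell_j)+\ell_j\sqn e$ and \eqref{smooth} to each product. Since $\sum_j\ell_j\sqn{e_j^k}\le\kappa[S^k]^2\le E_k^2$, we get
\[
\E I_2\le\tfrac12(F_t+F_0+\cD_t)+2\sum_{k=0}^K\E E_k^2 .
\]
Combine these bounds with \eqref{cons} and $F_0\le2\eps_m$. Use the result once with $t=K$, and once with the $t\ge1$ that maximizes $\alpha_tF_t$. We obtain
\[
\cF+\cD+\cW+\E\sqn\varrho\le C(\eps_m+\cN+\cV).
\]
Now insert \eqref{small}. For large $M$ the terms $\cD$ and $\cF$ on the right are absorbed by the left. Using \eqref{small} and \eqref{cons} again, together with $K\ge M$, we arrive at
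\begin{equation}\label{key}
\cF+\cD+\cW+\E\sqn\varrho\le C\eps_m,\qquad\qquad \cN+\cV+\E E_K^2\le C\eps_m/M .
\end{equation}

\paragraph{Contraction of the last three terms of $\Phi$.}
Let $Z^+=S^K/(M+2)$ and $Q^+=G^K-V^K$. Then $T[Z^+]\le E_K$ and $[Q^++V^*]\le[G^K]+[V^K-V^*]$. By \eqref{Vstar} and \eqref{key}, the last two terms of $\Phi_{m+1}$ have expectation at most $C\eps_m/M$.

By the identity in Lemma~\ref{l:private} and convexity,
\[
\sum_j\E\varphi_j(Z_{i(j)}^+)\le\frac{\alpha_KF_K+\cW}{M+2}\le\frac{C\eps_m}M .
\]
By \eqref{smooth}, $\varphi(\bar Z^+)\le2\sum_j\varphi_j(Z_{i(j)}^+)+\kappa[Z^+]^2$. Hence $\E\varphi(\bar Z^+)\le C\eps_m/M$.

\paragraph{Contraction of the distance.}
For $z=(z_x,z_y)=(\sqrt{\hat\mu_x}\,x,\sqrt{\hat\mu_y}\,y)$ define
\[
|z|_{\rm s}^2=\mu_x\sqn x+\mu_y\sqn y,\qquad
|z|_{\rm c}^2=\frac{\mu_{yx}^2}{L_y}\sqn x+\frac{\mu_{xy}^2}{L_x}\sqn y,\qquad
|z|_*^2=\frac{\sqn{z_x}}{\kappa_x}+\frac{\sqn{z_y}}{\kappa_y}.
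\]
Then $\sqn z=|z|_{\rm s}^2+|z|_{\rm c}^2$ and $|z|_*^2\le2\sqn z$. Strong convexity of $f$ and $g$ gives $|\bar Z^+-z^*|_{\rm s}^2\le2\varphi(\bar Z^+)$, which we have already bounded. Assumption~\ref{as:A} gives
\[
|z|_{\rm c}^2\le\sqn{\mA x}/L_y+\sqn{\mA^\top y}/L_x=|\mB z|_*^2 .
\]
Let $U=\eta\sum_{k=1}^K(z^k-z^*)$, so that $(M+2)(\bar Z^+-z^*)=2(z^0-z^*)+U$. By \eqref{unbiased},
\[
\mB U=\varrho-\eta\sum_{k=1}^K\sum_j\zeta_j^k-\eta\sum_{k=1}^K\sum_j\nabla\varphi_j(u_j^k).
\]
The Cauchy--Schwarz inequality in each block shows that
\[
\Big|\sum_j\nabla\varphi_j(u_j^k)\Big|_*^2\le\sum_j\frac{\sqn{\nabla\varphi_j(u_j^k)}}{\ell_j}\le2\sum_j\varphi_j(u_j^k).
\]
The errors $\zeta_j^k$ are orthogonal in $L^2$. Minkowski's inequality and \eqref{key} therefore give
\[
\big(\E|\mB U|_*^2\big)^{1/2}\le\big(2\E\sqn\varrho\big)^{1/2}+\sqrt{2\cN}+\sqrt{2\cF}\,\sum_{k=1}^K\frac\eta{\sqrt{\alpha_k}}\le C\sqrt{M\eps_m}.
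\]
Here we used $\sum_k\eta/\sqrt{\alpha_k}\le2\sqrt{M+1}$. It follows that $\E|\bar Z^+-z^*|_{\rm c}^2\le C\eps_m/M$.

\paragraph{Conclusion.}
We have shown that $\E\Phi_{m+1}\le C\eps_m/M$. Fix $M$ so large that this is at most $\eps_m/2$ and the earlier requirements on $M$ hold. By induction,
\[
\E\max_i\sqn{Z_i-z^*}\le2\,\E\big(\sqn{\bar Z-z^*}+[Z]^2\big)\le2\eps_N\le\eps
\]
at the end of the run.

There are $N=\cO(\log\frac\Delta\eps)$ stages, each with $K+1=\cO(\sqrt\kappa)$ steps. A step calls $\mathrm{Consensus}$ at most three times, and each call takes $\cO(\chi\log(2n))$ rounds. This gives $N_{comm}$. Lemma~\ref{l:coupling} gives $N_\mA$, and Lemma~\ref{l:variance} gives $\E N_j$. \qed

\section{Lower bounds}\label{app:lower}

We prove Theorem~\ref{th:lower}. Take $d_x=d_y=d$ and $\mA=\sqrt{\mu_x\mu_y}\,I$. In this section $x$ and $y$ denote the two blocks of the rescaled variable $z$, so that $\mB(x,y)=(y,-x)$.

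Let $\omega_j=\ell_j/\kappa_x$ for the oracles of the $x$-block, and $\omega_j=\ell_j/\kappa_y$ for those of the $y$-block. Then $\omega_j\le\ell_j/2$, and the $\omega_j$ of each block add up to one. Unless stated otherwise,
\begin{equation}\label{family}
h_j=\tfrac{\omega_j}2\sqn\cdot+\psi_j\quad\text{on the block of }j,
\end{equation}
where $\psi_j$ is convex and $(\ell_j/2)$-smooth. Such functions satisfy Assumption~\ref{as:f}. Since $\kappa_x,\kappa_y\ge1$, every instance satisfies
\begin{equation}\label{psi}
\Psi^0\le\sqn{z^*}+\varphi(0)+\sum_j\sqn{\nabla h_j(z^*)} .
\end{equation}

In Sections~\ref{s:chain} and~\ref{s:mask} we fix $j$ and put $k=\lfloor2R_j\rfloor$. By Markov's inequality, the method calls oracle $j$ at most $k$ times with probability greater than $1/2$. We describe these two constructions for $j$ in the $x$-block, where they have $y^*=x^*$. For $j$ in the $y$-block they are identical, except that $x^*=-y^*$. In either case an estimate of one block gives an equally accurate estimate of the other.

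\subsection{Smoothness}\label{s:chain}

All oracles are exact, and only $\psi_j=\psi$ is nonzero. By \eqref{opt}, $x^*=y^*$ is the minimizer of $\psi(x)+\sqn x$. Since $\nabla\psi(x^*)=-2x^*$, inequality \eqref{psi} gives
\[
\Psi^0\le9\sqn{x^*}+D_\psi(0,x^*).
\]

\paragraph{The chain.}
Let $\beta=\ell_j/16$, and let $\vartheta\in(0,1)$ solve $\beta(1-\vartheta)^2=2\vartheta$. Then $\vartheta^{-1/2}\le1+\sqrt{32/\ell_j}\le(1+\ell_j^{-1/2})^6$.

Let $e_1,\dots,e_m$ be orthonormal vectors in $\R^d$, and put $x_l=\ip{e_l,x}$. For $c\ge0$ and $t_0>0$ let $\pi_c(t)=\frac12(|t|-c)_+^2$ and
\[
\psi^c(x)=\beta\sum_{l<m}\pi_c(x_l-x_{l+1})+\beta(1-\vartheta)\pi_c(x_m)-t_0\big(\beta(1-\vartheta)+2\big)x_1 .
\]
This function is convex and $(\ell_j/4)$-smooth. The optimality conditions show that $x^\circ=t_0\sum_l\vartheta^{l-1}e_l$ minimizes $\psi^0(x)+\sqn x$. Moreover,
\[
D_{\psi^0}(0,x^\circ)=\vartheta\sum_{l<m}(x_l^\circ)^2+\frac{\vartheta}{1-\vartheta}(x_m^\circ)^2 .
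\]
Choose $t_0$ so that $\sqn{x^\circ}=\Delta/12$. For large $m>k$ we then have $D_{\psi^0}(0,x^\circ)\le2\sqn{x^\circ}$ and $\sum_{l>k}(x_l^\circ)^2>\vartheta^{2k}\Delta/20$.

Let $x^*$ minimize $\psi^c(x)+(1+\frac c2)\sqn x$. It lies in the span of the $e_l$. Its coordinates do not depend on $d$ or on the frame, and they tend to those of $x^\circ$ as $c\to0$. So we can fix $0<c\le\ell_j/8$ such that
\begin{equation}\label{tail}
9\sqn{x^*}+D_{\psi^c}(0,x^*)+\tfrac c2\sqn{x^*}\le\Delta,\qquad \sum_{l>k}(x_l^*)^2\ge\vartheta^{2k}\Delta/20 .
\end{equation}

\paragraph{Cutting off distant queries.}
Fix a smooth function $\Xi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $0<\delta\le1$ let
\[
\Xi_\delta(x)=\Xi\big(\delta\ln(1+\sqn x)\big),\qquad \psi=\Xi_\delta\psi^c+\tfrac c2\sqn\cdot .
\]
We have $\|\nabla\Xi_\delta(x)\|\le C\delta/(1+\|x\|)$ and $\|\nabla^2\Xi_\delta(x)\|\le C\delta/(1+\|x\|)^2$. The function $\psi^c$ grows at most quadratically and its gradient at most linearly, with constants independent of $d$.

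Hence for a small $\delta$, independent of $d$, we have $\|\nabla^2(\Xi_\delta\psi^c)-\Xi_\delta\nabla^2\psi^c\|\le c$ almost everywhere. We may also assume that $\Xi_\delta=1$ on an open ball containing $0$ and $x^*$. Then $\psi$ is convex and $(\ell_j/2)$-smooth, and $x^*$ minimizes $\psi+\sqn\cdot$. By \eqref{tail}, the instance belongs to $\mathcal P$.

\paragraph{Information.}
Choose the frame uniformly at random, and consider a modified run of the method. For $t\le k$, the $t$th call to oracle $j$ is answered as if $\psi^c$ contained only its linear term and the terms $\pi_c(x_l-x_{l+1})$ with $l<t$. The run is aborted at call $k+1$.

In this run the $t$th query $x$ depends on the frame only through $e_1,\dots,e_{t-1}$. So for $l\ge t$, the conditional second moment of $x_l$ is at most $\sqn x/(d-k)$. The support of $\Xi_\delta$ lies in a ball whose radius does not depend on $d$. Thus, with probability $1-o(1)$ as $d\to\infty$, every query either lies outside this support or has $|x_l|\le c/2$ for all $l\ge t$. On this event the deleted terms do not affect the answers, and the two runs coincide until the modified one ends.

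The modified run therefore finishes without being aborted with probability at least $\frac12-o(1)$. This event and the output depend on the frame only through $e_1,\dots,e_k$. Given these vectors, the law of $\sum_{l>k}x_l^*e_l$ is symmetric about zero. So with conditional probability at least $\frac12$, the squared error is at least $\sum_{l>k}(x_l^*)^2$.

Passing back to the true run and letting $d\to\infty$, we get $\eps\ge\vartheta^{2k}\Delta/80$ from \eqref{tail}. Since $\eps\le10^{-4}\Delta$, it follows that
\begin{equation}\label{lb1}
24\,k\ln(1+\ell_j^{-1/2})\ge\ln\frac\Delta{80\eps}\ge\frac12\ln\frac\Delta\eps .
\end{equation}
In particular $k\ge1$, so $R_j\ge\frac12$.

\subsection{Growing noise}\label{s:mask}

Suppose that $\gamma_j>0$, so that $\ell_j\ge1$. Draw $x^*$ uniformly from $\{\pm\sqrt{\Delta/(5d)}\}^d$. Let $h_j(x)=\frac12\sqn{x-2x^*}$, and let the other functions of the $x$-block vanish. In the $y$-block use \eqref{family} with all $\psi$'s equal to zero. The solution is $(x^*,x^*)$, and \eqref{psi} gives $\Psi^0\le5\sqn{x^*}=\Delta$.

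All oracles other than $j$ are exact. Oracle $j$ returns $-x+\frac2p\Pi(x-x^*)$, where the random projection $\Pi$ keeps each coordinate independently with probability $p=8/(8+\gamma_j)$. This answer is unbiased, and its variance is $4(p^{-1}-1)\sqn{x-x^*}=\gamma_j\varphi_j(x)$.

Draw the first $k$ projections in advance, and let $\mathcal U$ be the set of coordinates that none of them keeps. Condition on the projections, on the randomness of the method, and on the coordinates of $x^*$ outside $\mathcal U$. This determines whether the method makes at most $k$ calls to oracle $j$, and if so it determines the output. In that case the conditional mean squared error is at least $|\mathcal U|\Delta/(5d)$.

As $d\to\infty$, we have $|\mathcal U|/d\to(1-p)^k$ in $L^1$. Hence $\eps\ge(1-p)^k\Delta/10$. Since $(1-p)^{-1}\le(1+1/\gamma_j)^8$, we get
\begin{equation}\label{lb2}
8\,k\ln(1+1/\gamma_j)\ge\frac12\ln\frac\Delta\eps .
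\end{equation}
Finally, $\ln(1+1/q_j)\ge\frac12\ln\big(1+1/\max\{\sqrt{\ell_j},\gamma_j\}\big)$. Together with \eqref{lb1}, \eqref{lb2} and $R_j\ge k/2\ge\frac12$, this proves the first claim of the theorem. When $\gamma_j=0$, inequality \eqref{lb1} alone suffices.

\subsection{Additive noise}

Let $d=2n$, with one basis vector $e_j$ for each oracle. Choose numbers $t_j\ge0$ with
\[
t_j^2\le\frac{s_j^2}{4R_j},\qquad \sum_jt_j^2=\frac14\min\Big\{\Delta,\ \sum_j\frac{s_j^2}{R_j}\Big\}.
\]
For signs $\theta_j=\pm1$, use \eqref{family} with $\psi_j=\theta_jt_j\ip{e_j,\cdot}$. Oracle $j$ adds Gaussian noise of variance $s_j^2$ in the direction $e_j$. By \eqref{opt}, the $j$th coordinates of both $x^*$ and $y^*$ equal $\theta_jt_j/2$, up to known signs. Inequality \eqref{psi} gives $\Psi^0\le4\sum_jt_j^2\le\Delta$.

Let $t_j>0$. Flipping $\theta_j$ changes only the answers of oracle $j$, and each call contributes Kullback--Leibler divergence $2t_j^2/s_j^2$. By the chain rule, the divergence between the two laws of the whole run is at most $2R_jt_j^2/s_j^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

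Now let the signs be independent and uniform. In either block, the $j$th coordinate of the output fails to have the correct sign with probability at least $\frac14$. Each such failure adds at least $t_j^2/4$ to the squared error. Therefore
\[
\eps\ge\frac1{16}\sum_jt_j^2=\frac1{64}\min\Big\{\Delta,\ \sum_j\frac{s_j^2}{R_j}\Big\}.
\]
Since $\eps<\Delta/64$, we conclude that $\sum_js_j^2/R_j\le64\eps$. \qed

\end{document}
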